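\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Submodular maximization subject to $k$-extendible system constraints below the factor $k+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since 2017, the best approximation ratio known for maximizing a general non-negative submodular function subject to a $k$-extendible system constraint has been $\frac{k}{(1+k)^2}=1/(k+2+\frac1k)$. Later algorithms reach this ratio faster or deterministically, but do not exceed it. This paper improves the ratio for every $k\geq2$. The proposed Guided Sample Greedy Algorithm (GSGA) scores each element against a random completion of the current solution, and learns the distribution of that completion over repeated runs. With sampling probability $\frac1{1+k}$, its expected approximation ratio is $\frac{k}{1+k}\ln(1+\frac1k)-\epsilon$, which is at least $1/(k+\frac32+\frac1{2k})-\epsilon$. With sampling probability $\frac1k$, the ratio is $1/(k+\frac75+O(\frac1k))-\epsilon$. It is known that no polynomial-time algorithm can exceed $1/(k+\frac12)$. GSGA makes $n\cdot\mathrm{poly}(k,r,\frac1\epsilon,\ln n)$ oracle calls in expectation, where $n$ is the size of the ground set and $r$ is the rank of the system.
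\end{abstract}

\section{Introduction}

Many selection problems, from data summarization to sensor placement, have objectives with diminishing returns. Such objectives are modeled by submodular functions. When redundancy is penalized, an additional element may even lower the value, and the function is non-monotone.

This paper studies the maximization of these functions over the $k$-extendible systems of Mestre \cite{Mestre}. The class contains cardinality constraints, matroids, intersections of $k$ matroids and $k$-set packing, so one guarantee for it covers all of them. We review the known guarantees by constraint type. Throughout, $n$ is the size of the ground set and $r$ is the maximum size of a feasible set. An approximation \emph{ratio} is at most one, and its reciprocal is called the approximation \emph{factor}.

$\bullet$ \textit{Cardinality constraint:} For monotone functions, the greedy algorithm has ratio $1-1/e$ \cite{NWF}, and decreasing thresholds give almost the same ratio with nearly linearly many oracle calls \cite{BV}. For non-monotone functions, Buchbinder et al.\ \cite{BFNS} obtained $1/e$ with a randomized greedy rule. Their analysis shows that a random set does little damage to the optimum if no single element is likely to belong to it.

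$\bullet$ \textit{Matroid constraints:} For one matroid and monotone functions, the ratio $1-1/e$ is reached by continuous greedy \cite{CCPV11} and by non-oblivious local search \cite{FilmusWard}. For non-monotone functions, measured continuous greedy gives $1/e$ \cite{FNS}; see \cite{BF,AD} for later improvements and \cite{FK} for hardness. For the intersection of $k$ matroids, Feldman and Ward \cite{FeldmanWard} obtained the factor $0.819k+O(k^{2/3})$; see also \cite{ST}. Aggarwal \cite{Aggarwal} obtained a factor below $k+2$ for $k\geq4$ in one random-order pass, for systems with a bounded-exchange property. These results use exchange properties that are not part of the definition of a $k$-extendible system.

$\bullet$ \textit{$k$-extendible system constraint:} Greedy has ratio $\frac1{1+k}$ for monotone functions \cite{FNW}. For non-monotone functions, the algorithms of \cite{Gupta,Fantom} were superseded by the Sample Greedy of Feldman, Harshaw and Karbasi \cite{FHK17}, which has ratio $\frac{k}{(1+k)^2}$. Li, Shin and Tsourdos \cite{LST} accelerated it. For a sampling probability $p\leq\frac1{1+k}$, their algorithm SDTGA has ratio $p(1-p)-\epsilon$ and uses $O(\frac{pn}{\epsilon}\ln\frac r\epsilon)$ oracle calls. The Simultaneous Greedys algorithm \cite{FHK23} attains $\frac{k}{(1+k)^2}$ deterministically. On the negative side, no polynomial-time oracle algorithm has a factor smaller than $(1-e^{-1/k})^{-1}>k+\frac12$ by a constant, even for monotone functions \cite{FHK17,FHK23}.

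To the best of our knowledge, the ratio $\frac{k}{(1+k)^2}$ has not been improved for general $k$-extendible systems with $k\geq2$. Its factor exceeds the monotone factor $k+1$ by more than one. The question is whether non-monotonicity really costs this much.

We show that it does not. The Guided Sample Greedy Algorithm (GSGA) attains, up to an additive $\epsilon$, each of the ratios
\begin{equation}\label{eq:ratios}
\alpha_k=\frac{k}{1+k}\ln\Big(1+\frac1k\Big),\qquad
\beta_k=\frac{k-1}{k^2}-\frac{2}{5k(k-1)} .
\end{equation}
Since $\ln(1+\frac1k)\geq1/(k+\frac12)$, we have $1/\alpha_k\leq k+\frac32+\frac1{2k}$. Thus the factor improves by more than $\frac12$ for every $k\geq2$. For example, it drops from $4.5$ to $3.70$ at $k=2$ and from $5.34$ to $4.64$ at $k=3$. The second ratio is the better one for large $k$, because $1/\beta_k=k+\frac75+O(\frac1k)$.

The improvement concerns the ratio. GSGA runs in polynomial time, and its number of oracle calls is nearly linear in $n$ for fixed $k$, $r$ and $\epsilon$. However, it is slower than SDTGA, and it also evaluates the objective on infeasible sets. Table~\ref{tab} gives the comparison.

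\begin{table}[H]
\caption{Non-monotone Submodular Maximization over $k$-extendible Systems}
\label{tab}
\centering
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Algorithm} & \textbf{Ratio} & \textbf{Factor as $\epsilon\to0$} & \textbf{Oracle Calls}\\ \hline
FANTOM \cite{Fantom} & $\frac{k}{(k+1)(2k+1)}$ & $2k+3+\frac1k$ & $O(nrk)$\\ \hline
Sample Greedy \cite{FHK17} & $\frac{k}{(1+k)^2}$ & $k+2+\frac1k$ & $O(n+nr/k)$\\ \hline
SDTGA \cite{LST} & $\frac{k}{(1+k)^2}-\epsilon$ & $k+2+\frac1k$ & $O(\frac{n}{k\epsilon}\ln\frac r\epsilon)$\\ \hline
GSGA, $p=\frac1{1+k}$ & $\alpha_k-\epsilon$ & $\leq k+\frac32+\frac1{2k}$ & $O(\frac{k^3r^9n}{\epsilon^4}\ln^2\frac{kn}{\epsilon})$\\ \hline
GSGA, $p=\frac1k$ & $\beta_k-\epsilon$ & $k+\frac75+O(\frac1k)$ & $O(\frac{k^3r^9n}{\epsilon^4}\ln^2\frac{kn}{\epsilon})$\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Tossing the sampling coin of an element only when it is considered, and tracking a shrinking part of the optimum, are from \cite{FHK17}; we follow the notation of \cite{LST}. Optimizing an auxiliary potential in place of the objective is the idea of non-oblivious search \cite{FilmusWard}. Lemma~\ref{lem:probe} adapts the Poisson-clock and measured greedy arguments of \cite{CCPV07,FNS}. Buchbinder, Naor and Wajc \cite{BNW} used such an argument to either certify a fractional point or separate it from the optimum. We use online learning in place of their cutting planes, a device that also appears in recent work such as \cite{Streaming}. The new ingredient is the score \eqref{eq:score}. It measures both the gain from considering an element and the loss from never considering it, which makes the $k$-extendible charging argument compatible with a fractional guide.

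\section{Preliminaries}

This section fixes the notation and states three standard tools. We write $A+u$ and $A-u$ for $A\cup\{u\}$ and $A\setminus\{u\}$, $\one_A$ for the indicator vector of $A$, and $(a)_+$ for $\max(a,0)$. The exponential distribution with rate $a$ is $\mathrm{Exp}(a)$.

\begin{definition}
(Marginal gain) For $f:2^\N\to\mathbb R$, $A\subseteq\N$ and $u\in\N$, let $\Delta f(u|A)=f(A+u)-f(A)$. This is zero when $u\in A$.
\end{definition}

\begin{definition}
(Submodularity and monotonicity) The function $f$ is \textit{submodular} if $\Delta f(u|A)\geq\Delta f(u|A')$ whenever $A\subseteq A'$ and $u\notin A'$. It is \textit{monotone} if all marginal gains are non-negative.
\end{definition}

\begin{definition}\label{def:ext}
($k$-extendible) \cite{Mestre} Let $\I\subseteq2^\N$ be non-empty and closed under taking subsets. Its members are called \textit{independent}. The system $(\N,\I)$ is \textit{$k$-extendible} if, whenever $A\subseteq A'\in\I$, $u\notin A'$ and $A+u\in\I$, some $K\subseteq A'\setminus A$ with $|K|\leq k$ satisfies $(A'\setminus K)+u\in\I$.
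\end{definition}

From now on, $f$ is non-negative and submodular, $(\N,\I)$ is $k$-extendible with $k\geq2$, and $\OPT$ maximizes $f$ over $\I$. Both $f$ and $\I$ are given by oracles. Real arithmetic and sampling are treated as exact.

We discard the elements that are not independent as singletons, and put $M=\max_{|A|\leq1}f(A)$. Then $M\leq f(\OPT)$. Submodularity and non-negativity give $f(A)\leq\max(1,|A|)M$, and hence
\begin{equation}\label{eq:marg}
|\Delta f(u|A)|\leq(|A|+1)M .
\end{equation}
We assume $n\geq1$ and $M>0$, since otherwise the problem is trivial.

The first tool says that the Lov\'asz extension of a submodular function is its convex closure.

\begin{claim}\label{cl:lovasz}
\cite{Lovasz} Let $\mu$ assign non-negative weights of total $|\mu|$ to the subsets of $\N$, and let $a_u=\sum_{A\ni u}\mu(A)$. Then
\begin{equation*}
\sum_{A\subseteq\N}\mu(A)f(A)\geq\int_0^{|\mu|}f(\{u:a_u>\theta\})\,d\theta .
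\end{equation*}
\end{claim}

The second tool is the median-of-means estimator.

\begin{claim}\label{cl:mom}
\cite{JVV} Let $V$ be a random variable with $\E[V^2]\leq b^2$, and let $0<\delta\leq b$ and $0<\zeta\leq\frac12$. From $O(b^2\delta^{-2}\ln\frac1\zeta)$ independent samples one can compute a number that is within $\delta$ of $\E[V]$ with probability at least $1-\zeta$.
\end{claim}

The third tool is the regret bound of Follow-the-Regularized-Leader.

\begin{claim}\label{cl:regret}
\cite[Section 2]{SS} Let $0<\gamma\leq\frac1{2n}$ and $\mathcal K=\{y\in[\gamma,1-\gamma]^\N:\sum_uy_u\leq r+1\}$. Let $v^1,\dots,v^L$ be arbitrary vectors with $\|v^j\|_\infty\leq\Gamma$. With $\eta=\Gamma^{-1}\sqrt{\ln(1/\gamma)/L}$, define
\begin{equation}\label{eq:ftrl}
y^j=\arg\max_{y\in\mathcal K}\Big\{\eta\sum_{i<j}\langle v^i,y\rangle-\sum_uy_u\ln y_u\Big\}.
\end{equation}
Then every $y^*\in\mathcal K$ satisfies $\frac1L\sum_{j=1}^L\langle v^j,y^*-y^j\rangle\leq2(r+1)\Gamma\sqrt{\ln(1/\gamma)/L}$.
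\end{claim}

The constants in Claim~\ref{cl:regret} arise as follows. On $\mathcal K$, the function $\sum_uy_u\ln y_u$ is $\frac1{r+1}$-strongly convex in the $\ell_1$ norm and varies by at most $(r+1)\ln\frac1\gamma$. The total regret is therefore at most $(r+1)(\eta^{-1}\ln\frac1\gamma+\eta L\Gamma^2)$.

\section{Algorithm and Analysis}

We first present GSGA and then prove its guarantees.

\subsection{Algorithm}

GSGA has a sampling probability $p\in\{\frac1{1+k},\frac1k\}$ and works in rounds. Each round starts from a \emph{guide} $y\in\mathcal K$, which should be thought of as a fractional guess of $\one_\OPT$. The round produces an independent set and a direction in which to correct the guide.

Given $y$, define for $u\in\N$ and $t\geq0$
\begin{equation*}
\rho_u=\frac{y_u}{p(1-y_u)},\qquad x_u(t)=p\,(1-e^{-\rho_ut}),\qquad d_u=(1-y_u)(k+\rho_u)=k(1-y_u)+\frac{y_u}{p}.
\end{equation*}
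Note that $d_u\geq k$. For $R\subseteq\N$, let $G_R(t)$ be a random set that contains each $u\in R$ independently with probability $x_u(t)$.

Suppose that $S$ is the current solution and $R$ is the set of elements not yet considered. Then $G_R(t)$ serves as a fictitious completion of $S$, and the \emph{score} of $u\in R$ is
\begin{equation}\label{eq:score}
w_u(S,R)=\frac1{1-y_u}\int_0^\infty e^{-(k+\rho_u)t}\;\E\big[\Delta f(u|S\cup G_{R-u}(t))\big]\,dt .
\end{equation}
Equivalently, $w_u(S,R)=\frac1{d_u}\E[\Delta f(u|S\cup G_{R-u}(\tau_u))]$ with $\tau_u\sim\mathrm{Exp}(k+\rho_u)$. The score can thus be estimated by sampling. Algorithm~\ref{alg:inner} is Sample Greedy with these scores in place of marginal gains.

\begin{algorithm}[H]
\caption{Guided Greedy}
\label{alg:inner}
\textbf{Input:} $f,\N,\I,k,p$ and a guide $y$\\
\textbf{Output:} A set $S\in\I$ and a vector $\tilde g\in\mathbb R^\N$
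\begin{algorithmic}[1]
\State $S\leftarrow\emptyset$, $R\leftarrow\N$
\Loop
  \State Compute a fresh estimate $\tilde w_u$ of $w_u(S,R)$ for every $u\in R$
  \State $F\leftarrow\{u\in R: S+u\in\I \text{ and } \tilde w_u>0\}$
  \If{$F=\emptyset$}
     \State $\tilde g_u\leftarrow\tilde w_u$ for every $u\in R$
     \State \Return $S,\tilde g$
  \EndIf
  \State $c\leftarrow\arg\max_{u\in F}\tilde w_u$
  \State $\tilde g_c\leftarrow kp\,\tilde w_c$, $R\leftarrow R-c$
  \State With probability $p$, $S\leftarrow S+c$
\EndLoop
\end{algorithmic}
\end{algorithm}

The correction of the guide uses a second random experiment. Draw independent $\lambda\sim\mathrm{Exp}(k)$ and $\sigma\sim\mathrm{Exp}(1)$, and put
\begin{equation*}
T_u=-\frac1{y_u}\ln\big(1-x_u(\lambda)\big).
\end{equation*}
Given $\lambda$ and $\sigma$, let $X$ contain each $u\in\N$ independently with probability $1-e^{-y_u(T_u-\sigma)_+}$. This probability is at most $x_u(\lambda)\leq p$. Define
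\begin{equation}\label{eq:ell}
\ell_u=\E\big[\one\{\sigma<T_u\}\,\Delta f(u|X)\big].
\end{equation}
The complete method is Algorithm~\ref{alg:outer}. Its parameters are
\begin{equation*}
B=3rM,\quad \Gamma=2B,\quad \gamma=\frac{\epsilon}{18rn},\quad \delta=\frac{\epsilon M}{3(k+8)r},\quad L=\Big\lceil\Big(\frac{72r^2}{\epsilon}\Big)^2\ln\frac1\gamma\Big\rceil .
\end{equation*}
Every estimate is computed from fresh samples by Claim~\ref{cl:mom}, with accuracy $\delta/2$ and failure probability $\zeta=\delta/(8Bn^2)$, and is then truncated to $[-B,B]$.

\begin{algorithm}[H]
\caption{GSGA}
\label{alg:outer}
\textbf{Input:} $f:2^\N\to\mathbb R_{\geq0},\N,\I,k,r,p,\epsilon$\\
\textbf{Output:} A set in $\I$
\begin{algorithmic}[1]
\For{$j=1,\dots,L$}
  \State Compute the guide $y^j$ from $v^1,\dots,v^{j-1}$ by \eqref{eq:ftrl}
  \State $(S^j,\tilde g)\leftarrow$ output of Algorithm~\ref{alg:inner} for the guide $y^j$
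  \State Compute an estimate $\tilde\ell_u$ of \eqref{eq:ell} for the guide $y^j$ and every $u\in\N$
  \State $v^j\leftarrow\tilde\ell-\tilde g$
\EndFor
\State \Return the most valuable set among $\emptyset,S^1,\dots,S^L$
\end{algorithmic}
\end{algorithm}

The analysis attaches the following auxiliary variables to one round. The algorithm never computes them.

$C$ is the set of considered elements, that is, those chosen as $c$ in some iteration of Algorithm~\ref{alg:inner}. At termination, $C=\N\setminus R$.

$S_c$ and $R_c$ are the values of $S$ and $R$ at the start of the iteration that considers $c$.

$\hat w_u$ is the last exact score of $u$, and $g$ is the exact counterpart of $\tilde g$. For $c\in C$ we put $\hat w_c=w_c(S_c,R_c)$ and $g_c=kp\,\hat w_c$. For $u\notin C$, both $\hat w_u$ and $g_u$ equal $w_u(S,R)$ at termination.

$Q$ is the surviving part of the optimum. It starts as $\OPT$, and between iterations it satisfies
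\begin{equation}\label{eq:inv}
Q\subseteq\OPT\cap R\qquad\text{and}\qquad S\cup Q\in\I .
\end{equation}
If the considered element $c$ belongs to $Q$, it leaves $Q$ whether or not it enters $S$. The set of considered elements that do not belong to $Q$ at their iteration is denoted by $C'$.

$K_c$ is the set displaced from $Q$ by $c$. If $c\in C'$ enters $S$, we apply Definition~\ref{def:ext} to $S_c\subseteq S_c\cup Q$. This gives $K_c\subseteq Q$ with $|K_c|\leq k$ whose removal from $Q$ restores \eqref{eq:inv}. We choose $K_c$ by a fixed rule and remove it. In every other case $K_c=\emptyset$.

$\xi$ is the largest absolute error among all estimates made in the round, including those of $\ell$.

\subsection{Analysis}

\begin{theorem}\label{thm}
Let $f$ be non-negative and submodular, let $(\N,\I)$ be $k$-extendible with $k\geq2$, and let $0<\epsilon<1$. GSGA returns an independent set in time polynomial in $n$, $k$ and $1/\epsilon$, and makes $O(\frac{k^3r^9n}{\epsilon^4}\ln^2\frac{kn}{\epsilon})$ oracle calls in expectation.
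\begin{enumerate}
\item For $p=\frac1{1+k}$, its expected approximation ratio is at least $\frac{k}{1+k}\ln(1+\frac1k)-\epsilon$. If $f$ is monotone, the ratio is at least $\frac1{1+k}-\epsilon$.
\item For $p=\frac1k$, its expected approximation ratio is at least $\frac{k-1}{k^2}-\frac{2}{5k(k-1)}-\epsilon$.
\end{enumerate}
\end{theorem}

We first bound the complexity and the estimation error. Direct integration gives
\begin{equation}\label{eq:meanx}
\E[x_u(\lambda)]=\frac{p\rho_u}{k+\rho_u}=\frac{y_u}{d_u},
\end{equation}
so $\E|G_\N(\lambda)|\leq(r+1)/k\leq r$. Moreover, $x_u(t)\leq\min(p,p\rho_ut)\leq y_up+(1-y_u)p\rho_ut\leq y_u(1+t)$. Hence $|G_\N(t)|$ is a sum of independent indicators with mean at most $(r+1)(1+t)$, and $\E[|G_\N(\lambda)|^2]=O(r^2)$. The sizes of $X$ and $G_{R-u}(\tau_u)$ are stochastically dominated by $|G_\N(\lambda)|$, and $|S|\leq r$. By \eqref{eq:marg}, each estimated quantity therefore lies in $[-B,B]$ and is the mean of a random variable with second moment $O(r^2M^2)$.

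One sample takes two value queries, so one estimate takes $O(k^2r^4\epsilon^{-2}\ln\frac{kn}\epsilon)$ queries. Since $p\,\E|C|=\E|S|\leq r$, a round makes $O(krn)$ estimates and independence queries in expectation. Multiplying by $L$ gives the stated number of oracle calls.

The remaining work is polynomial. In particular, the maximizer in \eqref{eq:ftrl} is obtained by truncating the numbers $\theta\exp(\eta\sum_{i<j}v^i_u)$ to $[\gamma,1-\gamma]$, for the largest $\theta\leq1/e$ that keeps their sum at most $r+1$. This $\theta$ can be found by sorting. Finally, a round never makes more than $2n^2$ estimates, and each has error at most $2B$. A union bound gives
\begin{equation}\label{eq:err}
\E[\xi]\leq\delta/2+2B\cdot2n^2\zeta=\delta .
\end{equation}

We turn to the approximation ratio. The empty set is a candidate output, so we may assume $\OPT\neq\emptyset$. Lemmas~\ref{lem:id}--\ref{lem:beta} concern one round with an arbitrary fixed guide $y\in\mathcal K$. They use the potential
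\begin{equation*}
\Phi(S,R)=\int_0^\infty ke^{-kt}\,\E[f(S\cup G_R(t))]\,dt,\qquad \Phi_0=\Phi(\emptyset,\N).
\end{equation*}

\begin{lemma}\label{lem:id}
The output of Algorithm~\ref{alg:inner} satisfies $\E[f(S)]=\Phi_0+\E\big[\sum_{c\in C}g_c-\langle g,y\rangle\big]$.
\end{lemma}

\begin{IEEEproof}
Fix a state $(S,R)$. The quantity $\E[f(S\cup G_R(t))]$ is multilinear in the probabilities $x_u(t)$, $u\in R$. Its partial derivative with respect to $x_u(t)$ is
\begin{equation*}
m_u(t)=\E[\Delta f(u|S\cup G_{R-u}(t))].
\end{equation*}
We have $G_R(0)=\emptyset$, $x_u'(t)=p\rho_ue^{-\rho_ut}$ and $p\rho_u=y_u/(1-y_u)$. Integration by parts gives
\begin{equation}\label{eq:left}
\Phi(S,R)=f(S)+\sum_{u\in R}p\rho_u\int_0^\infty e^{-(k+\rho_u)t}m_u(t)\,dt=f(S)+\sum_{u\in R}y_u\,w_u(S,R).
\end{equation}

Now suppose that $c$ is considered in this state. Averaged over its coin, the effect is to replace the probability $x_c(t)$ by $p$ for every $t$. Since $p-x_c(t)=pe^{-\rho_ct}$,
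\begin{align*}
p\,\Phi(S+c,R-c)+(1-p)\,\Phi(S,R-c)-\Phi(S,R)
&=kp\int_0^\infty e^{-(k+\rho_c)t}m_c(t)\,dt\\
&=(1-y_c)\,g_c .
\end{align*}
At most $n$ elements are considered. Summing over the iterations, the expected final potential is $\Phi_0+\E[\sum_{c\in C}(1-y_c)g_c]$. By \eqref{eq:left}, the final potential also equals $f(S)+\sum_{u\notin C}y_ug_u$. Comparing the two expressions proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:charge}
$\E\big[\sum_{o\in\OPT}g_o\big]\leq\E\big[\sum_{c\in C}g_c\big]+(k+2)r\delta$.
\end{lemma}

\begin{IEEEproof}
A score can rise when another element is rejected, but it cannot rise in expectation. To see this, take distinct $o,c\in R$. For each $t$, the quantity $m_o(t)$ is an affine function of the inclusion probability of $c$, and it is non-increasing by submodularity. As $x_c(t)\leq p\leq1$, we obtain
\begin{align}
w_o(S+c,R-c)&\leq w_o(S,R),\label{eq:down}\\
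p\,w_o(S+c,R-c)+(1-p)\,w_o(S,R-c)&\leq w_o(S,R).\label{eq:super}
\end{align}
Freeze the score of $o$ when $o$ is considered or the algorithm stops. By \eqref{eq:super}, the resulting process is a bounded supermartingale with final value $\hat w_o$.

Let $D$ be the union of the disjoint sets $K_c$. The set $K_c$ is determined by the history up to the end of the iteration that considers $c$. Conditioned on this history, each $o\in K_c$ has expected final value at most $w_o(S_c+c,R_c-c)$. Together with \eqref{eq:down}, this yields
\begin{equation}\label{eq:D}
\E\Big[\sum_{o\in D}\hat w_o\Big]\leq\E\Big[\sum_{c\in C'\cap S}\ \sum_{o\in K_c}w_o(S_c,R_c)\Big],
\end{equation}
where $S$ now denotes the final solution.

By \eqref{eq:inv}, each $o\in K_c$ lies in $R_c$ and satisfies $S_c+o\in\I$. The estimates of that iteration therefore satisfy $\tilde w_o\leq\tilde w_c$. Since also $\tilde w_c>0$,
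\begin{equation*}
\sum_{o\in K_c}w_o(S_c,R_c)\leq k\tilde w_c+|K_c|\xi\leq k\hat w_c+(k+|K_c|)\xi .
\end{equation*}
Both $\hat w_c$ and the membership of $c$ in $C'$ are determined before the coin of $c$ is tossed. Hence $\E[\sum_{c\in C'\cap S}k\hat w_c]=\E[\sum_{c\in C'}g_c]$. Using $|S|\leq r$, $|D|\leq r$ and \eqref{eq:err} in \eqref{eq:D}, we get
\begin{equation}\label{eq:D2}
\E\Big[\sum_{o\in D}\hat w_o\Big]\leq\E\Big[\sum_{c\in C'}g_c\Big]+(k+1)r\delta .
\end{equation}

Every $o\in\OPT$ falls into exactly one of three cases.

1) $o$ is considered while it is in $Q$. These elements form the set $C\setminus C'$, and they contribute $\sum_{c\in C\setminus C'}g_c$.

2) $o\in D$. If $o$ is never considered, then $g_o=\hat w_o$. If it is considered after its displacement, then its estimate is positive, so $\hat w_o\geq-\xi$. As $kp\leq1$, it follows that $g_o=kp\,\hat w_o\leq\hat w_o+\xi$.

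3) $o$ is in $Q$ at termination. Then $o\in R$ and $S+o\in\I$, while $F=\emptyset$. Thus $\tilde w_o\leq0$ and $g_o\leq\xi$.

Altogether, $\sum_{o\in\OPT}g_o\leq\sum_{c\in C\setminus C'}g_c+\sum_{o\in D}\hat w_o+r\xi$. Taking expectations and applying \eqref{eq:D2} completes the proof.
\end{IEEEproof}

The next lemma compares $\Phi_0$ with the value of the random set
\begin{equation*}
Z=X\cup\{o\in\OPT:\sigma<T_o\}.
\end{equation*}

\begin{lemma}\label{lem:probe}
$\Phi_0\geq\E[f(Z)]-\langle\ell,\one_\OPT-y\rangle$.
\end{lemma}

\begin{IEEEproof}
Fix $\lambda$ and let $\varphi(t)=\E[f(X)\mid\lambda,\sigma=t]$. This function is bounded, continuous and piecewise smooth. At $t=0$, the inclusion probability of $u$ is $x_u(\lambda)$, so the expectation of $\varphi(0)$ over $\lambda$ is $\Phi_0$.

For $t<T_u$, the derivative of the inclusion probability of $u$ is $-y_u$ times the probability that $u\notin X$. For $t>T_u$ it is zero. Since $\Delta f(u|X)=0$ when $u\in X$, multilinearity gives
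\begin{equation*}
-\varphi'(t)=\sum_{u:\,t<T_u}y_u\,\E[\Delta f(u|X)\mid\lambda,\sigma=t]
\end{equation*}
for all but finitely many $t$. Substitute this into $\varphi(0)=\int_0^\infty e^{-t}(\varphi(t)-\varphi'(t))\,dt$ and average over $\lambda$. The result is
\begin{equation*}
\Phi_0=\E[f(X)]+\langle\ell,y\rangle .
\end{equation*}
By submodularity, $f(Z)\leq f(X)+\sum_{o\in\OPT}\one\{\sigma<T_o\}\Delta f(o|X)$. Thus $\E[f(X)]\geq\E[f(Z)]-\langle\ell,\one_\OPT\rangle$, and the lemma follows.
\end{IEEEproof}

It remains to bound $\E[f(Z)]$. Put $P_u=\Pr[\sigma<T_u]$ and $H_u=\Pr[u\in X]$. An element $u$ can belong to $X$ only if $\sigma<T_u$. Hence $\Pr[u\in Z]$ equals $P_u$ for $u\in\OPT$ and equals $H_u$ otherwise. In calculations about a single element we drop its index, so that $y$ is a number in $(0,1)$, and we write $x$ for $x(\lambda)$. We will use the identities
\begin{equation}\label{eq:ids}
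x'(t)=\frac{y}{1-y}\Big(1-\frac{x(t)}p\Big),\qquad
\E\big[(x/p)^2\big]=\frac{2\rho^2}{(k+\rho)(k+2\rho)} .
\end{equation}

\begin{lemma}\label{lem:P}
$P_u\geq\frac1{d_u+1-y_u}$ for every $u\in\N$.
\end{lemma}

\begin{IEEEproof}
We have $1-P=\E[e^{-T}]=\E[(1-x)^{1/y}]$. Integration by parts against the density of $\lambda$, together with \eqref{eq:ids}, gives
\begin{equation*}
kP=\E\Big[(1-x)^{1/y-1}\,\frac{1-x/p}{1-y}\Big].
\end{equation*}
Let $\kappa=k/(d-y)$. Then
\begin{equation*}
kP-\kappa(1-P)=\E\big[(1-x)^{1/y-1}\psi(x)\big],\qquad\text{where }\psi(x)=\frac{1-x/p}{1-y}-\kappa(1-x).
\end{equation*}
By \eqref{eq:meanx}, both terms of $\psi(x)$ have expectation $k/d$, so $\E[\psi(x)]=0$. The function $\psi$ is non-increasing, because $\kappa\leq\frac k{k-1}\leq k\leq\frac1p$. The function $(1-x)^{1/y-1}$ is non-increasing too. Two non-increasing functions of the same random variable have non-negative covariance. Therefore $kP\geq\kappa(1-P)$, that is, $P\geq\frac{\kappa}{k+\kappa}=\frac1{d+1-y}$.
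\end{IEEEproof}

\begin{lemma}\label{lem:alpha}
If $p=\frac1{1+k}$, then $\E[f(Z)]\geq\alpha_kf(\OPT)$. If $f$ is also monotone, then $\E[f(Z)]\geq\frac1{1+k}f(\OPT)$.
\end{lemma}

\begin{IEEEproof}
Here $d_u=k+y_u$, so Lemma~\ref{lem:P} gives $P_u\geq p$. To bound $H_u$, let
\begin{equation*}
h(a)=a+(1-a)\ln(1-a)=\sum_{i\geq2}\frac{a^i}{i(i-1)} .
\end{equation*}
Using $e^{-t}\leq e^{-yt}$ and $e^{-yT}=1-x$, we have
\begin{equation*}
\Pr[u\in X\mid\lambda]=\int_0^Te^{-t}\big(1-e^{-y(T-t)}\big)dt\leq\int_0^T\big(e^{-yt}-e^{-yT}\big)dt=\frac{h(x)}y .
\end{equation*}
The power series shows that $h(x)\leq(x/p)^2h(p)$. Substituting $\rho=(k+1)y/(1-y)$ in \eqref{eq:ids}, we obtain
\begin{equation*}
H\leq h(p)\cdot\frac{2(k+1)^2y}{(k+y)(k+(k+2)y)} .
\end{equation*}
The denominator minus the numerator is $(1-y)(k^2-(k+2)y)$, which is non-negative for $k\geq2$. Thus $H_u\leq h(p)$ for every $u$.

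Apply Claim~\ref{cl:lovasz} to the distribution of $Z$. For $h(p)\leq\theta<p$, the set $\{u:\Pr[u\in Z]>\theta\}$ is exactly $\OPT$. Since $f$ is non-negative,
\begin{equation*}
\E[f(Z)]\geq(p-h(p))f(\OPT)=(1-p)\ln\Big(\frac1{1-p}\Big)f(\OPT)=\alpha_kf(\OPT).
\end{equation*}
For every $\theta<p$ the same set contains $\OPT$, which gives the monotone bound.
\end{IEEEproof}

The bound above subtracts the whole probability $H_u$. For large $k$ it is better to treat the events $\sigma\leq\lambda$ and $\sigma>\lambda$ separately.

\begin{lemma}\label{lem:harm}
If $p=\frac1k$, then $\Pr[u\in X,\ \sigma\leq\lambda]\leq\frac{2}{5k(k-1)}$ for every $u\in\N$.
\end{lemma}

\begin{IEEEproof}
Let $s=k\lambda\sim\mathrm{Exp}(1)$, $z=y/(1-y)$ and $V=(1-e^{-zs})/y$. Then $x=yV/k$, and \eqref{eq:ids} gives $\E[V^2]=2/(1+y)$. When $\sigma<T$, the conditional probability that $u\in X$ is
\begin{equation*}
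1-(1-x)e^{y\sigma}\leq x-(1-x)y\sigma\leq\frac yk\big(V-(k-1)\sigma\big).
\end{equation*}
When $\sigma\geq T$ it is zero. Bound the density of $\sigma$ by one, substitute $t=(k-1)\sigma$, and use $(k-1)\lambda\leq s$. This shows that $\Pr[u\in X,\sigma\leq\lambda]\leq\frac{J}{k(k-1)}$, where
\begin{equation*}
J=y\,\E\Big[\int_0^s(V-t)_+\,dt\Big]=\frac y{1+y}-\frac y2\,\E\big[(V-s)_+^2\big].
\end{equation*}

We must show $J\leq\frac25$. This is immediate for $y\leq\frac23$, so let $y>\frac23$. For $\phi=se^{-4s}$, integration gives $\E[\phi^2]=\frac2{729}$ and
\begin{equation*}
\E[(V-s)\phi]=\frac1y\Big(\frac1{25}-\frac1{(5+z)^2}\Big)-\frac2{125}=\frac{\nu}{25},
\qquad\text{where }\nu=\frac{10-9y}{(5-4y)^2}-\frac25 .
\end{equation*}
The number $\nu$ can be written in the two forms
\begin{equation}\label{eq:nu}
\nu=y-\frac{27}{80}+\frac{(4y-3)^2(\frac{15}{16}-y)}{(5-4y)^2}=\frac35+\frac{(1-y)(16y-15)}{(5-4y)^2}.
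\end{equation}
In particular $\nu>0$. The Cauchy--Schwarz inequality now gives $\E[(V-s)_+^2]\geq\frac{729}{2}(\frac{\nu}{25})^2$, so
\begin{equation*}
J\leq\frac y{1+y}-\frac{729}{2500}\,y\,\nu^2 .
\end{equation*}

1) If $y\geq\frac{15}{16}$, then $\nu\geq\frac35$ by \eqref{eq:nu}. Hence $J\leq\frac y{1+y}-\frac y{10}$. This expression is increasing on $[0,1]$ and equals $\frac25$ at $y=1$.

2) If $\frac23<y<\frac{15}{16}$, then \eqref{eq:nu} gives
\begin{equation*}
J\leq\Lambda(y):=\frac y{1+y}-\frac{729}{2500}\,y\Big(y-\frac{27}{80}\Big)^2 .
\end{equation*}
The function $\Lambda$ is concave on this interval, with $\Lambda(\frac45)<0.395$ and $0<\Lambda'(\frac45)<0.031$. Its tangent at $\frac45$ yields $J<0.395+0.031\,(\frac{15}{16}-\frac45)<\frac25$.
\end{IEEEproof}

\begin{lemma}\label{lem:beta}
If $p=\frac1k$, then $\E[f(Z)]\geq\beta_kf(\OPT)$.
\end{lemma}

\begin{IEEEproof}
Let $a_u=\Pr[u\in Z,\sigma\leq\lambda]$, $b_u=\Pr[u\in Z,\sigma>\lambda]$ and $\bar H=\frac2{5k(k-1)}$. We bound the contribution of each event by a weighted sum of values of subsets of $\OPT$.

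1) The event $\sigma\leq\lambda$ has probability $\frac1{1+k}\geq\bar H$. By Lemma~\ref{lem:harm}, $a_u\leq\bar H$ for $u\notin\OPT$. Claim~\ref{cl:lovasz} and non-negativity give
\begin{equation*}
\E\big[f(Z)\one\{\sigma\leq\lambda\}\big]\geq\int_{\bar H}^{1/(1+k)}f(\{o\in\OPT:a_o>\theta\})\,d\theta .
\end{equation*}
On the right, the sets containing a given $o\in\OPT$ have total weight at least $a_o-\bar H$.

2) Given $\lambda$ and $\sigma$, the set $Z\cap\OPT$ is fixed, and every other element lies in $Z$ with probability at most $p$. Claim~\ref{cl:lovasz} gives $\E[f(Z)\mid\lambda,\sigma]\geq(1-p)f(Z\cap\OPT)$. Hence
\begin{equation*}
\E\big[f(Z)\one\{\sigma>\lambda\}\big]\geq(1-p)\,\E\big[f(Z\cap\OPT)\one\{\sigma>\lambda\}\big].
\end{equation*}
Here the sets containing $o$ have total weight $(1-p)b_o$.

Adding the two bounds, $\E[f(Z)]\geq\sum_{A\subseteq\OPT}\mu(A)f(A)$ for non-negative weights $\mu$ such that
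\begin{equation*}
\sum_{A\ni o}\mu(A)\geq a_o+(1-p)b_o-\bar H=P_o-pb_o-\bar H\qquad\text{for all }o\in\OPT .
\end{equation*}

Next we show $b_o\leq y_oP_o$. By \eqref{eq:ids}, the derivative of $-\ln(1-x(t))$ is at most $y/(1-y)$, so $\lambda\geq(1-y)T$. Given $\lambda$, the event $\lambda<\sigma<T$ thus confines $\sigma$ to the last $y$-fraction of the interval $(0,T)$. The density of $\sigma$ is decreasing, so $b_o\leq y_oP_o$ follows.

Since $d_o=k$, Lemma~\ref{lem:P} now gives
\begin{equation*}
P_o-pb_o\geq\frac1k\cdot\frac{k-y_o}{k+1-y_o}\geq\frac{k-1}{k^2}.
\end{equation*}
Under $\mu$, every element of the non-empty set $\OPT$ therefore has weight at least $\beta_k$, and every other element has weight zero. A last application of Claim~\ref{cl:lovasz} proves the lemma.
\end{IEEEproof}

The lemmas can now be combined.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
The complexity was bounded above, and Algorithm~\ref{alg:inner} keeps $S$ independent. Let $\alpha$ stand for $\alpha_k$, $\frac1{1+k}$ or $\beta_k$, according to the case of the theorem. By Lemmas~\ref{lem:alpha} and~\ref{lem:beta}, $\E[f(Z)]\geq\alpha f(\OPT)$ for every guide.

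Condition on the rounds before round $j$, which fixes $y^j$. Then
\begin{align*}
\E[f(S^j)]&\geq\Phi_0+\E\langle g,\one_\OPT-y^j\rangle-(k+2)r\delta &&\text{(Lemmas \ref{lem:id} and \ref{lem:charge})}\\
&\geq\alpha f(\OPT)-\E\langle\ell-g,\one_\OPT-y^j\rangle-(k+2)r\delta &&\text{(Lemma \ref{lem:probe})}\\
&\geq\alpha f(\OPT)-\E\langle v^j,\one_\OPT-y^j\rangle-(k+8)r\delta .
\end{align*}
The last step uses $\|v^j-(\ell-g)\|_\infty\leq2\xi$, $\|\one_\OPT-y^j\|_1\leq2r+1\leq3r$ and \eqref{eq:err}. Averaging over the earlier rounds, the final bound also holds unconditionally. By the choice of $\delta$, we have $(k+8)r\delta=\epsilon M/3$.

Let $y^*$ equal $1-\gamma$ on $\OPT$ and $\gamma$ elsewhere. Then $y^*\in\mathcal K$ and $\|\one_\OPT-y^*\|_1=n\gamma$. Since the estimates are truncated and $kp\leq1$, we have $\|v^j\|_\infty\leq\Gamma=6rM$. Claim~\ref{cl:regret} applies to every realization of $v^1,\dots,v^L$, and gives
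\begin{equation*}
\frac1L\sum_{j=1}^L\langle v^j,\one_\OPT-y^j\rangle\leq24r^2M\sqrt{\frac{\ln(1/\gamma)}{L}}+6rMn\gamma\leq\frac{2\epsilon M}3 .
\end{equation*}
The value of the output is at least the average of $f(S^1),\dots,f(S^L)$. Its expectation is therefore at least
\begin{equation*}
\alpha f(\OPT)-\epsilon M\geq(\alpha-\epsilon)f(\OPT).
\end{equation*}
\end{IEEEproof}

\section{Conclusions}

The ratio $\frac{k}{(1+k)^2}$ is not the limit of polynomial-time algorithms for non-monotone submodular maximization over $k$-extendible systems. GSGA attains $\frac{k}{1+k}\ln(1+\frac1k)-\epsilon$ for every $k\geq2$, and it comes arbitrarily close to a factor of $k+\frac75+O(\frac1k)$. For large $k$, this narrows the additive constant in the optimal factor from the interval $[\frac12,2]$ to $[\frac12,\frac75]$. The exact constant remains open. It is also open whether a factor below $k+2$ can be reached with a number of oracle calls comparable to that of SDTGA.

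\begin{thebibliography}{99}

\bibitem{Mestre} J.~Mestre, ``Greedy in approximation algorithms,'' in \emph{Proc. ESA}, 2006.

\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' \emph{Math. Programming}, vol.~14, 1978.

\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak, ``Fast algorithms for maximizing submodular functions,'' in \emph{Proc. SODA}, 2014.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz, ``Submodular maximization with cardinality constraints,'' in \emph{Proc. SODA}, 2014.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.

\bibitem{FilmusWard} Y.~Filmus and J.~Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM J. Comput.}, vol.~43, 2014.

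\bibitem{FNS} M.~Feldman, J.~Naor and R.~Schwartz, ``A unified continuous greedy algorithm for submodular maximization,'' in \emph{Proc. FOCS}, 2011.

\bibitem{BF} N.~Buchbinder and M.~Feldman, ``Constrained submodular maximization via new bounds for DR-submodular functions,'' in \emph{Proc. STOC}, 2024.

\bibitem{AD} V.~Aggarwal and D.~Du, ``A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization,'' arXiv:2610.21072.

\bibitem{FK} M.~Feldman and A.~Kuhnle, ``Stronger hardness for submodular maximization subject to a matroid constraint,'' arXiv:2610.07387.

\bibitem{FeldmanWard} M.~Feldman and J.~Ward, ``Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy,'' arXiv:2602.08473.

\bibitem{ST} N.~Singer and T.~Thiery, ``Submodular maximization over many matroids via ordered local search,'' arXiv:2607.00843.

\bibitem{Aggarwal} V.~Aggarwal, ``Submodular maximization over $p$-systems in one random pass,'' arXiv:2612.12415.

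\bibitem{FNW} M.~L. Fisher, G.~L. Nemhauser and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Programming Study}, vol.~8, 1978.

\bibitem{Gupta} A.~Gupta, A.~Roth, G.~Schoenebeck and K.~Talwar, ``Constrained non-monotone submodular maximization: Offline and secretary algorithms,'' in \emph{Proc. WINE}, 2010.

\bibitem{Fantom} B.~Mirzasoleiman, A.~Badanidiyuru and A.~Karbasi, ``Fast constrained submodular maximization: Personalized data summarization,'' in \emph{Proc. ICML}, 2016.

\bibitem{FHK17} M.~Feldman, C.~Harshaw and A.~Karbasi, ``Greed is good: Near-optimal submodular maximization via greedy optimization,'' in \emph{Proc. COLT}, 2017.

\bibitem{LST} T.~Li, H.-S. Shin and A.~Tsourdos, ``Fast submodular maximization subject to $k$-extendible system constraints,'' arXiv:1811.07673.

\bibitem{FHK23} M.~Feldman, C.~Harshaw and A.~Karbasi, ``How do you want your greedy: Simultaneous or repeated?'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

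\bibitem{CCPV07} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak, ``Maximizing a submodular set function subject to a matroid constraint,'' in \emph{Proc. IPCO}, 2007.

\bibitem{BNW} N.~Buchbinder, J.~Naor and D.~Wajc, ``Chasing submodular objectives, and submodular maximization via cutting planes,'' arXiv:2511.13605.

\bibitem{Streaming} ``Optimal streaming submodular maximization over matroids and knapsacks,'' arXiv:2612.11684.

\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}, Springer, 1983.

\bibitem{JVV} M.~R. Jerrum, L.~G. Valiant and V.~V. Vazirani, ``Random generation of combinatorial structures from a uniform distribution,'' \emph{Theoret. Comput. Sci.}, vol.~43, 1986.

\bibitem{SS} S.~Shalev-Shwartz, ``Online learning and online convex optimization,'' \emph{Found. Trends Mach. Learn.}, vol.~4, 2012.

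\end{thebibliography}

\end{document}
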